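# Free-boson bounds for the monitored asymmetric exclusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary nearest-neighbor exclusion process on $\mathbb Z$, at any asymmetry and any density in $(0,1)$. We condition on a record in which each site is read with probability $\gamma$ at each integer time. For all sufficiently small $\gamma>0$, we prove that the conditional spectrum of the height function, averaged over records, lies between two constant multiples of the free-boson propagator $1/(k^2+\omega^2)$. Weak monitoring therefore replaces the Kardar–Parisi–Zhang variance $t^{2/3}$ by $\ln t$, and gives symmetric and asymmetric exclusion the same conditional scaling, with dynamical exponent $z=1$. The upper bound holds for every $\gamma>0$. When the total hopping rate is below $\ln 2$, we also show that the conditional variance is bounded for $\gamma$ near one, so that a sharpening transition occurs. The bounds hold up to constants; we do not prove convergence to a Gaussian field.

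## I. Introduction

An observer who samples a lattice gas at random points of spacetime is left uncertain about its history. When particle number is conserved, this uncertainty is expected to have phases of its own. Frequent measurements give a *sharp* phase, with bounded conditional charge fluctuations. Rare measurements give a critical *fuzzy* phase. This picture arose in monitored quantum circuits [1,2] and has since been developed for classical processes by field theory and simulation [3–5].

Gopalakrishnan, McCulloch and Vasseur [3] made a striking prediction for driven systems. The asymmetric exclusion process has Kardar–Parisi–Zhang (KPZ) fluctuations, while the symmetric process is diffusive. They argued that under arbitrarily weak monitoring both conditional ensembles flow to one free boson with $z=1$. Their evidence was a replica theory, a stability analysis of its fixed points, and matrix-product simulations. They noted that other fixed points could not be excluded.

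Here we prove the predicted propagator, up to constants, for the exclusion process itself. We know of no earlier proof for the asymmetric process.

The difficult half is the lower bound, which says that the observer fails to learn the height. Charges are integers, so this is a Kosterlitz–Thouless-type roughness statement. Roughness of integer heights was proved by Fröhlich and Spencer [6] and later by percolation methods [7]. It has been extended to inference problems [8] and to independent disorder [9]. Those results concern Gaussian, Gaussian-mixture or convex weights. The posterior here has hard constraints and no useful convexity, and its disorder has the long-range correlations of the dynamics.

The proof has three steps.

1. Over a time $T$, the unmonitored process forgets the position of one particle over distances up to almost $T^{3/4}$, while perturbations spread only over about $T^{2/3}$. The gap between these exponents lets us hide particles in separate spacetime cells.
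2. We give the observer extra information, leaving a smooth height model with sparse periodic pinning potentials.
3. We remove the pins exactly, scale by scale, and apply a Mermin–Wagner argument.

The first step is related to the local entropy estimates of Fritz [10]. The third borrows spin waves and growing scales from Ref. [6] and hierarchical sparsity from Ref. [11]. It uses neither a Coulomb-gas expansion nor correlation inequalities.

Section II states the theorem. Section III proves the upper bound and the existence of the sharp phase. Sections IV–VI carry out the three steps, with supporting estimates in the appendices.

## II. Setup

### A. The conditional ensemble

Let $\eta(t)\in\{0,1\}^{\mathbb Z}$, $t\in\mathbb R$, be the stationary exclusion process with right and left rates $p,q\ge0$, $p+q>0$. Its one-time law is the Bernoulli product measure $\mu$ of density $\rho\in(0,1)$. Each bond carries Poisson clocks of rates $p$ and $q$, whose rings trigger jump attempts. Time reversal exchanges $p$ and $q$.

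The height $h$ is defined up to a constant. It satisfies $h(x,t)-h(x-1,t)=\eta_x(t)$, and it falls (rises) by one when a particle crosses $(x,x+1)$ to the right (left).

At each integer time, each site is read independently with probability $\gamma$. The record $\mathbf m$ lists all locations and outcomes. For finitely supported $f:\mathbb Z^2\to\mathbb R$ with zero sum, put $h(f)=\sum_z f(z)h(z)$ and
$$
\mathcal V(f)=\mathbb E\,\mathrm{Var}\big(h(f)\,\big|\,\mathbf m\big)=\int_{[-\pi,\pi]^2}\frac{dk\,d\omega}{(2\pi)^2}\,|\hat f(k,\omega)|^2\,S(k,\omega).
$$
The existence of the density $S$ is part of the result.

### B. Main result

**Theorem.** *Fix $p,q,\rho$ as above. The constants below may depend on $p,q,\rho,\gamma$.*

*(a) For every $\gamma\in(0,1]$, $S$ exists and $S(k,\omega)\le C/(k^2+\omega^2)$ almost everywhere.*

*(b) There is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, also $S(k,\omega)\ge c/(k^2+\omega^2)$ almost everywhere, with $c>0$.*

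*(c) If $p+q<\ln2$ and $\gamma$ is close enough to $1$, then $\sup_z\mathcal V(\delta_z-\delta_0)<\infty$.*

For $0<\gamma\le\gamma_0$, integration gives
$$
\mathbb E\,\mathrm{Var}\big(h(z)-h(0)\,\big|\,\mathbf m\big)\asymp\ln(1+|z|)
$$
in every direction of spacetime. Without monitoring, the variance is of order $|x|$ in space, and for $p\ne q$ of order $t^{2/3}$ along the characteristic [12]. The conditional density structure factor is $4\sin^2(k/2)\,S\asymp k^2/(k^2+\omega^2)$, and its equal-time version is $\asymp|k|$. These are the forms predicted in Ref. [3].

Since $\mathcal V$ is nonincreasing in $\gamma$, for $p+q<\ln 2$ there is a threshold $\gamma_\#\in(0,1)$ separating unbounded from bounded conditional variance.

### C. Tools

Write $\nabla_bf$ for the change of $f$ when the occupations on bond $b$ are exchanged, and set $\nu=(p-q)(1-2\rho)$. We use three published results.

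**(T1)** [13, Theorem 2.5]. For $p\neq q$, a second-class particle started at $0$ in a background $\mu$ satisfies
$$\mathbb P(|Q(t)-\nu t|>u)\le Ce^{-cu^3/t^2},\qquad 0\le u\le|p-q|t .$$
For $p=q$ it is a simple random walk.

**(T2)** [14]. The uniform measure $\mu'$ on $m$ consecutive sites with any fixed particle number satisfies
$$\mathrm{Ent}_{\mu'}(f^2)\le Cm^2\sum_b\mu'[(\nabla_bf)^2].$$
This inequality tensorizes and implies the Poincaré inequality with a constant of the same order.

**(T3)** The Feynman–Kac bound [15]. For bounded local potentials $V_t$,
$$
\ln\mathbb E\,e^{\int V_t(\eta(t))dt}\le\int\sup_{\mu(f^2)=1}\Big\{\mu(V_tf^2)-\tfrac{p+q}4\sum_b\mu[(\nabla_bf)^2]\Big\}dt .
$$

## III. What the observer learns

### A. Any monitoring rate

For each edge $e$ of $\mathbb Z^2$ we construct an estimator $Y_e$ from the record such that
$$
\mathbb E\Big[\sum_e\theta_e(\nabla_eh-Y_e)\Big]^2\le C\sum_e\theta_e^2\tag{1}
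$$
for all finitely supported $\theta$.

On a spatial edge, take $Y_e=\eta_x(t)/\gamma$ if the site is read and $0$ otherwise. These errors are orthogonal.

On a temporal edge, let $\Delta^r$ be the height change during $[t,t+1]$, computed from $\eta(t)$ using only the $2r$ nearest sites, and let $\Delta^0=0$. The event $\Delta^r\ne\Delta^{r-1}$ requires a time-ordered chain of $r-1$ rings. Given $\eta(t)$, the difference therefore has $L^2$ norm at most $C^r(r!)^{-1/4}$. Set
$$
Y_e=\sum_{r\ge1}\gamma^{-2r}\,\mathbf 1[\text{all $2r$ sites are read at time }t]\;\mathbb E[\Delta^r-\Delta^{r-1}\mid\eta(t)].
$$
The errors of the $r$th term are martingale differences in $t$. They are conditionally independent at spatial distances above $2r$. Their contribution to the $L^2$ norm in Eq. (1) is at most $\sqrt r\,(C/\gamma)^r(r!)^{-1/4}\|\theta\|_2$, which is summable. This proves Eq. (1).

The stationary field $\nabla h-\mathbb E[\nabla h|\mathbf m]$ thus has a bounded spectral density matrix. It is curl-free, so this matrix equals $S\,dd^*$ with $d=(e^{ik}-1,e^{i\omega}-1)$. Part (a) follows.

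### B. The sharp phase

Cover spacetime by $n\times n$ blocks that share their boundaries. Call a block good if all its sites are read at all its integer times and, in each unit time step, more than half of its bonds have no ring. These events are finitely dependent. Since $e^{-p-q}>1/2$, their probability is close to one if $n$ is large and $\gamma$ is then close to one.

Take two conditionally independent copies of the trajectory and clocks given $\mathbf m$, with heights $h,h'$. On a block that is good for both, $h-h'$ is constant along each row. Each time step has a bond that is silent in both copies, so $h-h'$ is constant on the block.

Any $j$ prescribed blocks all fail to be good for both copies with probability at most $\epsilon^j$, where $\epsilon$ is small. By the Peierls argument, the remaining blocks have a unique infinite cluster, whose distance from any given point has exponential tails. Height increments have all moments. Hence $(h-h')(z)-(h-h')(0)$ has a bounded second moment. That moment is $2\mathcal V(\delta_z-\delta_0)$, proving (c).

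## IV. Hiding a particle

### A. Localization

Let $T$ be a large integer and $\ell=\lfloor T^{0.7}\rfloor$. Choose $\bar\nu\in T^{-1}\mathbb Z$ with $|\bar\nu-\nu|\le1/T$. From now on positions refer to the moving coordinate $x-\lfloor\bar\nu t\rfloor$.

A quantity is *negligible* if it is at most $\exp(-T^c)$ for a fixed $c>0$ and all large $T$. In this section and Sec. V B, $c=0.004$ suffices.

By (T1) and a union bound over integer times, a second-class particle stays within $\ell/100$ of its starting position up to time $5T$, outside a negligible event. Short times and unit time steps are controlled by counting rings. The exponent here is $\ell^3/T^2\approx T^{0.1}$.

**Lemma 1.** *Consider two stationary copies of the process, each with its clocks, and an interval $J$. Outside a negligible event, the following hold up to time $5T$.*

*(i) If the copies share initial data and clocks in $J$, they agree at all sites more than $\ell/4$ inside $J$.*

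*(ii) If they share initial data and clocks outside $J$, they agree at all sites more than $\ell/4$ away from $J$.*

The proof is in Appendix A.

### B. An entropy estimate

Put $I=\{|x|\le8\ell\}$ and $J_j=\{|x|\le(6+j/4)\ell\}$ for $0\le j\le7$. Let $\mathcal D_t$ consist of the trajectory outside $I$ during $[t,T]$, together with all of $\eta(T)$. Define
$$
u_t(\sigma)=\frac{\mathbb P(\eta(t)|_I=\sigma\mid\mathcal D_t)}{\mu(\sigma)} .
$$
By Bayes' rule, $u_t(\sigma)$ is the likelihood of $\mathcal D_t$ given the interior configuration $\sigma$. The reference measure is the law of $\mathcal D_t$ given only the exterior at time $t$. Let
$$
\Omega_ju(\zeta)=\max_{y,y'}|u(\zeta+\delta_y)-u(\zeta+\delta_{y'})|,
$$
where $y,y'$ range over the empty sites of $\zeta$ in $J_j$.

**Lemma 2.** *For large $T$, every event $E$ determined by $\eta(T)$ with $\mathbb P(E)\ge\exp(-T^{0.001})$ satisfies*
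$$\mathbb E[\,\mu(\Omega_0u_0)\mid E\,]\le T^{-0.01}.$$

*Proof.* Write $\mathbb Q=\mathbb E[\,\cdot\,|E]$, and let $\mu_j$ average over the sites of $J_j$. Define
$$
\mathcal E_j(t)=\mathbb Q\sum_{b\subset J_j}\mu[(\nabla_b\sqrt{u_t})^2],\qquad H_j(t)=\mathbb Q\,\mu\Big[u_t\ln\frac{u_t}{\mu_ju_t}\Big].
$$
Trivially $H_j\le C\ell$.

*Step 1: entropy is controlled by dissipation.* Split $J_j$ into blocks of length between $T^{0.45}$ and $2T^{0.45}$, and let $N$ be the vector of block particle numbers. The entropy conditional on $N$ is at most $CT^{0.9}\mathcal E_j$, by (T2). The remaining entropy is at most $\mathbb Q\ln(1/\mu(N))$, with $N$ evaluated on $\eta(t)$. By Jensen's inequality, this is at most the logarithm of the number of values of $N$, plus $\ln(1/\mathbb P(E))$. Hence
$$
H_j(t)\le CT^{0.9}\mathcal E_j(t)+CT^{0.25}\ln T.\tag2
$$

*Step 2: dissipation is controlled by later entropy.* We claim that for $1\le j\le6$,
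$$
\int_0^t\mathcal E_j(s)\,ds\le CH_{j+1}(t)+CT^{0.001}.\tag3
$$
Let $\mathcal O$ consist of $\eta(0)$ and the clocks outside $J_j$ up to time $t$. Let $\mathcal S$ be the trajectory outside $J_{j+1}$ up to time $t$. Given $\mathcal O$, the pair $(\mathcal S,\eta(t))$ takes finitely many values.

Fix a value of $\mathcal D_0$. Let $L_s$ be its likelihood given $\mathcal O$ and the remaining clocks up to time $s$, divided by its likelihood given $\mathcal O$. This is a martingale with $L_0=1$. A jump across $b\subset J_j$ has rate $c_b\in\{0,p,q\}$ and changes $L_s$ to a value $L_s^b$. Since $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$,
$$
\mathbb E[L_t\ln L_t|\mathcal O]\ge\int_0^t\sum_{b\subset J_j}\mathbb E\big[c_b(\sqrt{L^b_s}-\sqrt{L_s})^2\,\big|\,\mathcal O\big]ds .
$$
Integrate over the values of $\mathcal D_0$ in $E$. The square becomes the squared Hellinger distance, restricted to $E$, between the laws of $\mathcal D_s$ started from $\eta(s)$ and from its exchange across $b$. These laws are conditioned on the outer clocks after time $s$, which are independent of $\eta(s)$. By convexity, averaging over those clocks can only decrease the distance. Symmetrizing $c_b$ gives
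$$
\tfrac{p+q}2\int_0^t\mathcal E_j(s)\,ds\le\mathbb Q\ln L_t ,
$$
where $L_t$ is now evaluated at the realized data.

Given $\mathcal O$, use counting measure for the exterior trajectory before time $t$, and the reference measure of $u_t$ for $\mathcal D_t$. Then $L_t=u_t/Z$, where $Z$ is the density of the data given $\mathcal O$.

Let $Z'$ be the density obtained if the sites of $J_{j+1}$ are resampled from $\mu$ at time $t$. At the realized data, $Z'\ge\mathbb P(\mathcal S|\mathcal O)\,\mu_{j+1}u_t$. Also $\mathbb E[Z'/Z]\le1$, so $\mathbb Q\ln(Z'/Z)\le\ln(1/\mathbb P(E))$. Therefore
$$
\mathbb Q\ln L_t\le H_{j+1}(t)+\frac{H(\mathcal S|\mathcal O)}{\mathbb P(E)}+\ln\frac1{\mathbb P(E)},
$$
where $H(\mathcal S|\mathcal O)$ is the conditional Shannon entropy.

By Lemma 1(ii), two conditionally independent copies of $\mathcal S$ differ with negligible probability. Given $\mathcal O$, the logarithm of the number of values of $\mathcal S$ is at most $CT$ plus a constant times the number of rings at the ends of $J_{j+1}$. Fano's inequality makes $H(\mathcal S|\mathcal O)$ negligible. This proves Eq. (3).

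*Step 3: iteration.* Put $e_j=\int_0^{jT/7}\mathcal E_j$. Equation (3) gives $e_6\le C\ell$. Averaging Eq. (3) over $t\in[jT/7,(j+1)T/7]$ and using Eq. (2) gives
$$
e_j\le CT^{-0.1}e_{j+1}+CT^{0.25}\ln T .
$$
After five iterations, $e_1\le T^{0.26}$. Hence some $t\le T/7$ satisfies
$$
\ell\,\mathcal E_1(t)\le7T^{-0.04}.\tag4
$$

*Step 4: moving the particle.* Let $g=\lceil T^{0.005}\rceil$, and suppose that $\zeta$ has no run of $g$ particles in $J_1$. For consecutive empty sites $y<y'$, we pass from $\zeta+\delta_y$ to $\zeta+\delta_{y'}$ by moving a single hole from $y'$ to $y$.

Across $J_1$ this uses each bond at most once. The configuration in which a given bond is used arises from at most $g^2$ choices of $\zeta$. By Cauchy–Schwarz, the squared oscillation of $y\mapsto\sqrt{u_t(\zeta+\delta_y)}$, integrated over such $\zeta$, is at most
$$Cg^2\ell\sum_{b\subset J_1}\mu[(\nabla_b\sqrt{u_t})^2].$$
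There are at least $\ell/g$ empty sites, so $\min_yu_t(\zeta+\delta_y)$ has integral at most $Cg$.

For the other $\zeta$, bound $\Omega_1u_t$ by $\sum_yu_t(\zeta+\delta_y)$. Their total contribution is at most $C\ell$ times the $\mathbb Q$-probability of a run in $\eta(t)$. Using Eq. (4),
$$
\mathbb Q\,\mu(\Omega_1u_t)\le C(g^3\ell\mathcal E_1)^{1/2}+Cg^2\ell\mathcal E_1+o(T^{-1})=O(T^{-0.0125}).
$$

*Step 5: returning to time zero.* Start from $\zeta\sim\mu$, and follow a second-class particle from each empty $y\in J_0$. Outside a negligible event, all of them stay in $J_1$. The processes started from $\zeta+\delta_y$ then share their exterior trajectory up to time $t$. At time $t$, each equals $\zeta(t)$ plus one particle in $J_1$.

By the Markov property, the upper and lower envelopes of their laws of $\mathcal D_0$ are bounded by the corresponding envelopes at time $t$, up to negligible mean mass. Since $\zeta(t)\sim\mu$,
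$$\mathbb Q\,\mu(\Omega_0u_0)\le\mathbb Q\,\mu(\Omega_1u_t)+o(T^{-1}).\qquad\square$$

## V. A coarse-grained height model

Giving the observer more information can only decrease the mean conditional variance. We use this repeatedly.

### A. Cells and channels

For $i+j$ even, the *cell* $v=(i,j)$ is the region
$$|x-10i\ell|\le8\ell,\qquad |t-3jT|\le T.$$
Its middle row $t=3jT$ divides it into a lower and an upper half.

Three *channels* of half-width $\ell$ rise from the top of each cell, centered at $10i\ell$ and $(10i\pm5)\ell$. The outer two end at the bottoms of the cells $(i\pm1,j+1)$. The central one passes between those cells and ends at the bottom of $(i,j+2)$.

Each upper half thus emits three channels, and each lower half receives three. They form a honeycomb network in which each face contains exactly one middle row. Faces are therefore labeled by cells. Two faces border a common channel when their labels differ by $(\pm1,\pm1)$ or $(\pm2,0)$.

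We identify this triangular lattice with $\mathbb Z^2$, with one diagonal added to each square. Its edges $e$ are the channels. Let $h_v$ be the height at the center of cell $v$.

The *source* of channel $e$ is the central half of its first row. It has $w$ sites and holds $n_e$ particles. In addition to $\mathbf m$, reveal:

- the trajectory outside cells and channels;
- the middle rows, the top rows outside sources, and the bottom rows outside channels;
- all clocks touching a channel;
- for each source, a list of its occupied sites in random order, followed by its empty sites in random order, without marking where the first group ends.

Now $n_e=\pm(h_v-h_{v'})$ plus a known integer, where $v,v'$ are the adjacent faces.

A candidate value of $n_e$ determines the source, and hence the trajectory in the channel. Call it *admissible* if that trajectory is consistent with the revealed exterior.

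The law of a trajectory is a product of local jump rates and holding factors. We may therefore sum out each half-cell separately. Given the heights outside any finite set, the posterior is
$$
\mathbb P\big((h_v)\,\big|\,\text{revealed data}\big)\propto\prod_vW_v,\tag5
$$
where $W_v$ depends only on height differences among $v$ and its neighbors. If no site is read in cell $v$ or in the channels it emits, $W_v$ is the product of two factors.

The *lower factor* is the likelihood $u_0$ of Sec. IV, evaluated at the bottom row. We set it to zero if an incoming value is inadmissible.

The *upper factor* is the time-reversed $u_0$, evaluated at the top row. It is multiplied by the admissibility indicators of the three outgoing channels, and by
$$\prod_e\binom w{n_e}\rho^{n_e}(1-\rho)^{w-n_e}.$$
The binomial coefficients are the likelihoods of the lists, up to constants. The powers of $\rho$ and $1-\rho$ may be inserted because the three $n_e$ have a fixed sum.

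### B. Most weights are flat

Fix an integer $M$. Call a half-cell *flat* if its factor decreases by a fraction of at most $T^{-0.004}$ under every change $n_e\to n_e+d_e$ of its three true values with $\sum_ed_e=0$ and $|d_e|\le2M+2$.

**Lemma 3.** *For large $T$, the probability that a half of cell $(i,j)$ is not flat, given $\eta(3jT)$, is at most $T^{-0.004}$ outside a negligible event.*

*Proof.* For $d$ with $|d_e|\le2M+2$, not necessarily of zero sum, change the sources according to the lists and run the true clocks. This adds or removes uniformly chosen particles.

Outside a negligible event, $|n_e-\rho w|\le\ell^{2/3}$. On this event the binomial factors change by $O(M\ell^{-1/3})$, and changing one source maps $\mu$ to a measure bounded by $2\mu$.

Make the changes one particle at a time, with a union bound over its initial position. The second-class particle estimate shows that all discrepancies stay strictly inside their channels, outside a negligible event. All the values considered are then admissible. Call the intersection of these events *proper*.

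Consider a lower half, and let $\eta^d$ be the perturbed configuration at its bottom time. On the proper event its law is at most $8\mu$, because the dynamics preserves $\mu$.

If $d'$ and $d''$ differ by a transfer of one particle between two channels, then $\eta^{d'}=\zeta+\delta_y$ and $\eta^{d''}=\zeta+\delta_{y'}$, with $\zeta=\eta^{\min(d',d'')}$ and $y,y'\in J_0$. Given the true bottom configuration $\eta$, the data $\mathcal D_0$ are independent of $\zeta$ and of the proper event, and have likelihood $u_0(\eta)$. Hence, for $E$ as in Lemma 2,
$$
\mathbb E\Big[\frac{|u_0(\eta^{d'})-u_0(\eta^{d''})|}{u_0(\eta)};\ \text{proper},\,E\Big]\le8\,\mathbb E[\mu(\Omega_0u_0);E]\le8T^{-0.01}\,\mathbb P(E).
$$
Sum over the finitely many pairs $(d',d'')$ and apply Markov's inequality. Given $E$, the half-cell fails to be flat with probability less than $T^{-0.004}$.

Now take $E$ to be the event that the conditional probability in the lemma exceeds $T^{-0.004}$. It follows that $\mathbb P(E)<\exp(-T^{0.001})$. The upper half is treated by time reversal, with the perturbations made directly on its top row. $\square$

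### C. Making the height continuous

Let $\phi_v=h_v+U_v$, with independent $U_v$ uniform on $[0,1)$. Reveal $y_e=\nabla_e\phi+\xi_e$, where the $\xi_e$ are independent with density
$$
\psi(x)\propto\exp\Big(-\frac1{1-x^2/M^2}\Big),\qquad|x|<M.
$$

Let $\underline W_v$ be the minimum of $W_v$ over integer heights whose gradients are within $M+1$ of $y$. For each cell, toss a coin with success probability $\underline W_v/W_v$, and reveal the result. Success replaces the factor $W_v$ in Eq. (5) by a constant.

Let $\mathcal R$ be the set of cells whose coin fails. We call these cells *pins*. Finally, reveal $\phi$ outside a large finite box $\Lambda$. Given all the revealed information $\mathcal G$, the field $\phi$ has density proportional to
$$
\prod_e\psi(y_e-\nabla_e\phi)\prod_{v\in\mathcal R}\kappa_v(\phi).\tag6
$$
Each $\kappa_v\ge0$ depends only on $v$ and its neighbors. It is *periodic*, meaning that it is unchanged when $1$ is added to all its arguments. The discreteness of charge survives only in these factors.

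Pins are strongly correlated, because they inherit the slow density fluctuations of the process. The following weak notion of sparsity suffices. For a fixed $a>0$, call a random set $\mathcal A\subset\mathbb Z^2$ *$n$-rare* if
$$
\mathbb E\,e^{|\mathcal A\cap U|/n}\le\exp\big(e^{-n^a}|U|\big)\quad\text{for every finite }U.
$$

**Proposition 4.** *There is $a\in(0,1]$ with the following property. Given $M$ and $\varepsilon>0$, choose $T$ large and then $\gamma$ small. Then $\mathcal R$ is contained in a countable union of $n_i$-rare sets with $\sum_i1/n_i\le\varepsilon$.*

The proof is in Appendix B.

## VI. Irrelevance of charge discreteness

Write $B(z,r)$ for Euclidean balls in the lattice of cells.

**Proposition 5.** *Given $a$, there are $M\in\mathbb N$ and $\varepsilon,\lambda_0,c>0$ with the following property. Assume Eq. (6), with independent noises $\xi_e$ of density $\psi$, and suppose that $\mathcal R$ is covered as in Proposition 4. Let $F$ be a $\lambda$-Lipschitz function on the plane, supported in $B(0,R)$, with $|F|\le2$ and $\sum_vF(v)^2\ge R^2$. If $\lambda\le\lambda_0$, $R\ge1/\lambda$ and $\Lambda\supset B(0,10R)$, then*
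$$
\mathbb E\,\mathrm{Var}\big(\phi(F)\mid\mathcal G\big)\ge cR^2/\lambda^2 .
$$

The idea is that a periodic potential has no effect outside a region if the height of that region, relative to its surroundings, is uniform modulo one. A coin can make this uniformity exact.

Choose $\beta>0$ with $(1+\beta)^2\le\min(1.1,\,2^{a/6})$, and set
$$L_{j+1}=L_j^{1+\beta},\qquad r_j=L_j^{1+\beta/2}.$$
We take $M$ large, then $L_0$ large, then $\varepsilon$ small.

### A. Removing a pin

At the start of level $j$ we have a set $P_j\subset\mathcal R$ of active pins, a partition of the vertices into *clusters*, a modified field $\phi^j$, and a map $\Theta_j$ of the plane. They satisfy the following.

1. Clusters have diameter at most $L_j$. The increments of $\phi^j$ within each cluster are known. Also $\phi^j=\phi$ at the endpoints of every edge joining different clusters.
2. With one real coordinate per cluster, the conditional density of $\phi^j$ has the form (6). It has one periodic factor for each $v\in P_j$, depending only on $B(v,L_j)$.
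3. Given $\phi^j$ and the revealed data, the law of $\phi$ on a cluster depends on $\phi^j$ only through that cluster.
4. $\Theta_j$ is determined by the revealed data, is $2$-Lipschitz, is constant on clusters, and moves points by at most $L_j$.

Initially $P_0=\mathcal R$, clusters are singletons, $\phi^0=\phi$, and $\Theta_0$ is the identity.

Call $z\in P_j$ *isolated* if no active pin lies at a distance in $(4L_j,L_{j+1}/2]$ from it. Isolated pins within distance $4L_j$ of each other form equivalence classes. Choose one representative $z$ of each class, and treat it if $B(z,L_{j+1})\subset\Lambda$. Distinct representatives are more than $L_{j+1}/2$ apart.

We try the radii $r=10\cdot4^iL_j$ with $3r\le r_j$ in increasing order, stopping at the first success. There are at least $(\beta/4)\ln L_j$ of them.

*An attempt at radius $r$.* Let $\alpha(v)=\chi(|\Theta_jv-z|/r)$, where $\chi$ decreases linearly from $1$ at $1.1$ to $0$ at $1.9$. Then $\alpha$ is constant on clusters, equals $1$ on $B(z,r)$, vanishes outside $B(z,2r)$, and satisfies $|\nabla\alpha|\le4/r$.

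Write $\phi^j=\phi'+s\alpha$, where $s$ is the difference between the values of $\phi^j$ at $z$ and at a fixed vertex of $B(z,3r)$ with $\alpha=0$. The part of the density that depends on $s$ is $\kappa(s)\Psi(s)$. Here $\kappa$ is the product of the periodic factors near $z$, so it has period one. The function $\Psi$ is the product of the $\psi$-factors on edges where $\nabla\alpha\ne0$. It depends on $\phi'$ only through increments in $B(z,3r)$. Define
$$
\underline\Psi(s)=\int_{s-1}^{s}\min_{[b,b+1]}\Psi\;db\;\le\;\Psi(s).
$$
The sum $\sum_{n\in\mathbb Z}\underline\Psi(s+n)$ does not depend on $s$. Toss a coin with success probability $\underline\Psi(s)/\Psi(s)$, and reveal it.

*On success*, integrate out $s$:
$$
\int_{\mathbb R}\kappa\,\underline\Psi\,ds=\int_0^1\kappa\,ds\int_{\mathbb R}\underline\Psi\,ds.\tag7
$$
The right side is invariant under all real shifts of $\phi'$ in $B(z,3r)$. Reveal the increments of $\phi'$ in this ball, which makes Eq. (7) a constant. Merge the clusters meeting the ball, replace $\phi^j$ by $\phi'$, and deactivate the pins within $4L_j$ of $z$. The conditional law of $s$ involves only the new cluster, so property 3 is preserved.

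*On failure*, put $d_e=1-|\xi_e|/M$, and reveal whether
$$
\sum_ed_e^{-3}\le C_1r^2.\tag8
$$
The sum runs over edges in $B(z,3r)$ joining different clusters. On these edges $\xi_e=y_e-\nabla_e\phi^j$. Call the failure *soft* if Eq. (8) holds, and *hard* otherwise.

The likelihood of what was revealed depends only on increments in $B(z,3r)$. Absorb it into the periodic factor of $z$. At the next radius, $\alpha=1$ on this whole ball.

*Completing the level.* For each success, the image of the new cluster under $\Theta_j$ lies in $B(z,2r_j)$. Collapse that ball to $z$ by a radial map that is the identity outside $B(z,L_{j+1}/4)$. Composing these maps with $\Theta_j$ defines $\Theta_{j+1}$. The Lipschitz constant grows by at most $(1-8r_j/L_{j+1})^{-1}$, and the product of these factors is below $2$. Properties 1–4 now hold at level $j+1$.

### B. Failures are unlikely

We have $|(\ln\psi)''(\xi_e)|\le CM^{-2}d_e^{-3}$. Equation (8) also forces $d_e\ge(C_1r^2)^{-1/3}\gg1/r$. If Eq. (8) holds at $s$, it follows that $|(\ln\Psi)''|\le C/M^2$ throughout $[s-M,s+M]$. There are two cases.

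- If $|(\ln\Psi)'(s)|\le M^{-1/2}$, the coin fails with probability at most $CM^{-1/2}$.
- Otherwise $\Psi(s)\le Ce^{-\sqrt M}\max_\pm\Psi(s\pm M)$. Since $\kappa(s\pm M)=\kappa(s)$, such values of $s$ have total conditional probability at most $Ce^{-\sqrt M}$.

A soft failure therefore has probability at most $CM^{-1/2}$, given everything revealed earlier. For large $M$, all attempts at a representative fail softly with conditional probability at most $L_j^{-200}$.

The variables $d_e^{-3}$ are unconditionally independent and have all moments, with a law that does not depend on $M$. Take $C_1$ large. A hard failure at $z$ then implies an event of the noise in $B(z,r_j)$ whose probability is at most $L_j^{-200}$.

Call $(z,j)$ a *defect* if $z$ is treated at level $j$ and all attempts fail. Consider prescribed pairs with disjoint balls $B(z,r_j)$. Split them according to whether a hard failure occurs, and bound the minimum of the two estimates by their geometric mean. This gives
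$$
\mathbb P(\text{all are defects})\le\prod 2L_j^{-100}.\tag9
$$
Appendix C combines Eq. (9) with the rarity of $\mathcal R$ to prove
$$
\mathbb P(z\in P_j)\le L_j^{-20}\qquad\text{whenever }B(z,2L_j)\subset\Lambda.\tag{10}
$$

### C. Proof of Proposition 5

Stop at a level $K$ with $\lambda^{-1/4}\le L_K\le\lambda^{-1/2}$. Put $\alpha=F\circ\Theta_K$, except that $\alpha=0$ on clusters meeting $B(z,L_K)$ for some $z\in P_K$. By Eq. (10), this exception affects a given edge with probability at most $C\lambda^4$.

Translating $\phi^K$ along $\alpha$ changes no periodic factor. The corresponding score is
$$
\Sigma=\sum_e\nabla_e\alpha\;(\ln\psi)'(\xi_e).
$$
Integration by parts shows that $\Sigma$ has conditional mean zero, and that
$$
\mathbb E\Sigma^2=-\mathbb E\sum_e(\nabla_e\alpha)^2(\ln\psi)''(\xi_e)\le CR^2\lambda^2.\tag{11}
$$
The exceptional edges are handled by Cauchy–Schwarz.

For each cluster $D$, choose a vertex $v^*\in D$ incident to an edge leaving $D$. Summing $\nabla\phi=y-\xi$ along a shortest path gives, for $v\in D$,
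$$
\phi_v=\phi^K_{v^*}+(\text{known})+\mathrm{err}_v .
$$
The error vanishes on singletons. If $D$ was formed at level $j$, then $|\mathrm{err}_v|\le CML_{j+1}$. This occurs with probability at most $CL_{j+1}^2L_j^{-20}$.

Integration by parts gives $\mathbb E[\Sigma\,\phi^K_{v^*}]=\mathbb E\alpha(v)$. By property 3, the conditional mean of $\mathrm{err}_v$ depends only on the coordinate of $D$. Hence only the score of $D$ contributes to $\mathbb E[\Sigma\,\mathrm{err}_v]$. That score is bounded by $2\sum_{e\subset B(v,2L_{j+1})}|(\ln\psi)'(\xi_e)|$, whose $L^2$ norm is at most $CL_{j+1}^2/M$. Therefore
$$
|\mathbb E[\Sigma\,\mathrm{err}_v]|\le C\sum_jL_{j+1}^4L_j^{-10}\le\tfrac1{100}.
$$

Also $|\mathbb E\alpha(v)-F(v)|\le2\sqrt\lambda$ and $\sum_v|F(v)|\le8R^2$. It follows that $\mathbb E[\Sigma\,\phi(F)]\ge R^2/2$. Cauchy–Schwarz and Eq. (11) give the claimed bound on the variance conditional on all revealed data, and hence on the variance conditional on $\mathcal G$. $\square$

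### D. Proof of part (b)

Take $a$ from Proposition 4, then $M,\varepsilon$ from Proposition 5, then $T$ and $\gamma_0<1$ from Proposition 4. Constants may now depend on $T$.

In the original coordinates, the cell centers form a sublattice of $\mathbb Z^2$, of index $A$ say. Let $\Phi$ be the linear map sending each center to its label. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in the open unit disk, with $\int\chi^2\ge2.5$.

Let $\mathbf k\neq0$ be a small Lebesgue point of $S$, and set
$$
f(z)=\chi(\Phi z/R)\cos(\mathbf k\cdot z).
$$
Its sum decays faster than any power of $R$. Subtract this sum at the origin. By the Lebesgue property and (a), $\mathcal V(f)/\|f\|_2^2\to S(\mathbf k)$ as $R\to\infty$, and $\|f\|_2^2\asymp R^2$.

Move the mass of $f$ in each fundamental domain to its cell center, obtaining $f'$. Then $f-f'$ is the divergence of a flow of norm $O(R)$, so $\mathcal V(f-f')\le CR^2$ by Eq. (1).

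For large $R$, the function $F=f'/A$, interpolated to the plane, satisfies the hypotheses of Proposition 5 with $\lambda=C|\mathbf k|$. The variables $U_v$ add only $O(R^2)$ to the variance. The triangle inequality gives
$$
\sqrt{\mathcal V(f)}\ge cR/|\mathbf k|-CR .
$$
Thus $S(\mathbf k)\ge c/|\mathbf k|^2$ for almost every small $\mathbf k$.

It remains to show $S\ge c$. Given $f$, choose a coset of $3\mathbb Z^2$ carrying at least one ninth of $\|f\|_2^2$. Reveal the height everywhere except on the segments $\{x\}\times(t-\frac12,t+\frac12)$ around the points of this coset. These segments are conditionally independent. Each central height has the same positive mean conditional variance, because the two adjacent sites may be unread and the time of a jump between them is then uncertain. Hence $\mathcal V(f)\ge c\|f\|_2^2$, and $S\ge c$ almost everywhere. $\square$

## VII. Discussion

At weak monitoring, the averaged conditional covariance of the exclusion process is comparable to that of a two-dimensional free field, whatever the asymmetry. This excludes any competing fixed point with different two-point exponents in that regime.

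Asymmetry enters the proof only through the moving frame and the spreading bound (T1). The entropy estimate has room for any spreading exponent below $3/4$, which accommodates both the diffusive value $1/2$ and the KPZ value $2/3$.

Several parts of the picture in Ref. [3] remain open. We have not shown that the conditional field becomes Gaussian, or that $S^{-1}$ is asymptotically a quadratic form, as exact relativistic invariance would require. Our $\gamma_0$ is extremely small. The argument does not give the crossover length $\gamma^{-2/3}$, and it does not determine the nature of the transition at $\gamma_\#$.

## Appendix A: Proof of Lemma 1

It suffices to prove the following. If the copies $\eta,\eta'$ share their data on an interval of length $\ell/4$, they agree on its middle ninth. Regions bounded by such barriers then agree whenever they share initial data and clocks.

Split the interval into ninths $I_1,\dots,I_9$, and put $K=\sqrt\ell\,T^{0.01}$. Outside a negligible event, every subinterval has particle number within $K$ of its mean, in both copies and at all times up to $5T$. This follows from stationarity, Hoeffding's inequality at integer times, and a bound on the number of rings in between. Thus $h'-h$, normalized to vanish initially, has oscillation at most $2K$ on the interval. The same holds with a few neighboring sites included.

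Construct $\eta^+$ from $\eta$ by initially emptying each site of $I_3$, and filling each site of $I_7$, independently with probability $C'K/\ell$. Construct $\eta^-$ by the opposite changes. Use the clocks of $\eta$ for both. For large $C'$, each modification creates at least $3K$ discrepancies, outside a negligible event.

Make the changes one site at a time. Each intermediate law is a product measure whose density with respect to $\mu$ has second moment at most $\exp(CT^{0.02})$. Cauchy–Schwarz and the bound $\exp(-cT^{0.1})$ of Sec. IV A show that no discrepancy moves by more than $\ell/100$, outside a negligible event. With suitable normalizations, at all times up to $5T$,
$$
h^\pm=h\ \text{ on }I_5,\qquad\pm(h^\pm-h)\ge3K\ \text{ near both ends}.
$$

Initially $h^-\le h'\le h^+$. Shared clocks preserve this order. While it holds, $h'=h$ on $I_5$, so $|h'-h|\le2K$ near the ends. Neither a jump at an end nor a shift of the frame can then break the order. It therefore holds up to time $5T$. $\square$

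## Appendix B: Proof of Proposition 4

We use a simple criterion. Suppose the cells split into at most $n$ classes, such that any $j$ prescribed cells of one class all lie in $\mathcal A$ with probability at most $\epsilon^j$. Hölder's inequality gives
$$\mathbb E\,e^{|\mathcal A\cap U|/n}\le e^{2\epsilon|U|}.$$
Hence $\mathcal A$ is $n$-rare if $2\epsilon\le e^{-n^a}$.

A pin arises from a reading in a cell or its outgoing channels, from a failed coin at an unread cell with two flat halves, or from a half that is not flat. The first two causes are dominated by independent events whose probabilities tend to zero as $T\to\infty$ and then $\gamma\to0$. They are $n$-rare for any fixed $n$.

*Reduction to negligible events.* Let $F_v$ be the event that the upper half of $v=(i,j)$ is not flat, and put $t_v=3jT$. Lower halves are treated identically in reversed time, with the reversed process built from its own clocks.

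The event $F_v$ depends on the trajectory within $10\ell$ of the cell's axis during $[t_v,t_v+5T]$. It also depends on independent local variables: the randomness in the lists, and the channel rings that had no effect.

Define $F'_v$ in the same way, but from a trajectory that uses the true initial data and clocks within $11\ell$ of the axis, and private independent ones outside. By Lemma 1, the two trajectories agree on the relevant region outside a negligible event. By Lemma 3, the local function $\mathbb P(F_v'|\eta(t_v))$ is at most $2T^{-0.004}$ outside a negligible event.

Let $N_v$ be the union of these two negligible events. Take classes according to $i \bmod 4$ and $j\bmod 2$. Within a class, the regions are disjoint, and their time intervals are equal or disjoint. The Markov property shows that the cells satisfying $F_v\setminus N_v$ obey the criterion with $\epsilon=2T^{-0.004}$. They too are $n$-rare for any fixed $n$.

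*Reduction to events at a single time.* Add to $N_v$ the negligible event that a chain of rings reaches its region from a distance of order $T^2$. Then $N_v$ is determined by private variables, and by the initial data and clocks in a window of $m_0=T^2$ sites.

Let $G_0$ be the set of configurations in this window for which $\mathbb P(N_v|\eta(t_v))>\mathbb P(N_v)^{1/2}$. It is negligible. The cells where $N_v$ occurs but $G_0$ does not obey the criterion with $n=T^2$ and $\epsilon=\mathbb P(N_v)^{1/2}$. For small $a$ they form a $T^2$-rare set.

For $s\ge1$, take concentric windows of $m_s=m_{s-1}^4$ sites. Let $G_s$ be the event that the density in window $s$ differs from $\rho$ by more than $m_s^{-1/4}$. Almost surely only finitely many $G_s$ occur at each cell, so
$$
G_0\subset\bigcup_{s\ge0}(G_s\setminus G_{s+1}).
$$

Fix $s$, and write $A=G_s\setminus G_{s+1}$ and $m=m_{s+1}$. Condition on a particle number in window $s+1$ for which $G_{s+1}$ fails. The marginal on window $s$ is then at most $C\mu$, since each successive occupation probability is $\rho+O(1/m_s)$. Thus $A$ has probability at most $\epsilon=e^{-m^c}$ at every fixed particle number, where $c>0$ does not depend on $s$ or $M$. By (T2),
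$$
\mu(\mathbf 1_Af^2)\le2\epsilon\,\mu(f^2)+Cm^2\sum_{b\subset\text{window}}\mu[(\nabla_bf)^2].\tag{B1}
$$

*Rarity of $A$.* Split the cells into at most $m$ classes so that simultaneous windows in a class are separated. Let $U$ lie in one class. Let $A_v$ indicate that $A$ occurs at time $t_v$ in the window of $v$. Let $I_v$ indicate that no clock touching this window rings during $[t_v,t_v+1/m]$.

Then $A_vI_v$ is at most $m$ times the occupation time of $A$ in that interval. Applying (T3) with potential $m^{-3}\sum\mathbf 1_A$, and using Eq. (B1), gives
$$
\mathbb E\exp\Big(m^{-4}\sum_{v\in U}A_vI_v\Big)\le e^{2\epsilon|U|}.
$$
The $I_v$ are independent of each other and of the past, and have mean bounded below. For a constant $c'>0$, therefore,
$$\mathbb E\exp\Big(m^{-4}\sum_{v\in U}A_v(2c'-I_v)\Big)\le1.$$
Cauchy–Schwarz gives $\mathbb E\exp(c'm^{-4}\sum_vA_v)\le e^{\epsilon|U|}$. Hölder's inequality over the classes shows that $\{v:A_v=1\}$ is $m^6$-rare, provided $6a\le c$.

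The parameters obtained are finitely many arbitrarily large constants and, for each time direction, $T^2$ and the $m_s^6$. Their reciprocals sum to at most $\varepsilon$ for large $T$. $\square$

## Appendix C: Proof of Eq. (10)

If $z\in P_{j+1}$, then either a level-$j$ defect lies within $4L_j$ of $z$, or $P_j$ has a point at a distance in $(4L_j,L_{j+1}/2]$ from $z$. Apply this twice. If $z\in P_j$ with $j\ge2$, then $B(z,0.6L_j)$ contains either a defect of level $j-1$ or $j-2$, or four points of $P_{j-2}$ at mutual distances above $4L_{j-2}$.

For even $j$, consider binary trees in which a node $z$ of level $j$ has two children of level $j-2$. The children lie in $B(z,0.6L_j)$ and are more than $4L_{j-2}$ apart. We use two kinds of tree.

- In a *pin tree*, every branch descends to level $0$ and ends in $\mathcal R$.
- In a *defect tree*, every branch ends at a node $z$ of some level $j\ge2$ such that $B(z,0.6L_j)$ contains a defect of level $j-1$ or $j-2$.

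Among four points, two root trees of the same kind. By induction, each $z\in P_j$ roots a tree of one of the two kinds. The tree and its defect balls lie in $B(z,L_j)$, so different subtrees are disjoint.

By Eq. (9), the union bound $b_j$ for defect trees satisfies $b_0=0$ and
$$
b_j\le CL_j^4\,b_{j-2}^2+CL_j^2L_{j-2}^{-100}.
$$
Since $L_{j-2}\ge L_j^{0.9}$, induction gives $b_j\le L_j^{-30}$.

A pin tree of height $H=j/2$ has $2^H$ distinct leaves. Because $\sum_i1/n_i<1$, some $n$-rare set $\mathcal A$ of the cover contains at least $2^H/n$ of them. Fix this set, and let $s$ be the least integer with $2^s\ge n^3$. The choice of $\beta$ gives
$$\ln L_{2s}\le2n^{a/2}\ln L_0.$$
Recall that $n\ge1/\varepsilon$ is as large as we wish compared with $L_0$.

Suppose first that $s\le H$. The nodes at heights $s$ and above can be chosen in at most $\exp(C2^{H-s}\ln L_{2s})$ ways. The leaves then lie in a set $U$ made of $2^{H-s}$ balls of radius $L_{2s}$. Rarity and Markov's inequality bound the probability by
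$$
\exp\Big(-\frac{2^H}{n^2}+C2^{H-s}\big(\ln L_{2s}+L_{2s}^2e^{-n^a}\big)\Big)\le\exp\Big(-\frac{2^H}{2n^2}\Big).
$$

If instead $s>H$, use $\mathbb P(v\in\mathcal A)\le2ne^{-n^a}$ and a union bound over $B(z,L_j)$. This gives at most $e^{-n^a/2}$.

In both cases the probability is at most $\exp(-\frac12X^a)$, where $X=\max(n,2^{H/3})$. Since $\ln L_j\le X^{a/2}\ln L_0$, this is at most $n^{-1}L_j^{-30}$.

Summing over the cover gives $\mathbb P(z\in P_j)\le2L_j^{-30}$ for even $j$. For odd $j$, use $P_j\subset P_{j-1}$. Equation (10) follows. $\square$
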